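# HORIZON-INDEPENDENT EXTENDED POLYHEDRAL APPROXIMATIONS OF SPECTRAL RISK MEASURES OF PARTIAL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a weighted sum of spectral risk measures of partial costs leads to dynamic programming equations with one additional state variable for each stage and each jump of the spectrum. We study the smallest uniform error with which this objective can be replaced by an extended polyhedral risk measure with affine right-hand sides and only $k$ first-stage variables. Stage costs are bounded, and errors are relative to the resulting bound on the total cost. For bounded spectra, we construct a coherent approximation with error $O((\log\log k)^2/k)$, whatever the numbers of stages and jumps. For equal weights, at least $4k$ stages, and any nonconstant spectrum, the error is at least of order $1/k$. If the approximation must be a sum of one-period risk measures, the optimal order is exactly $\sqrt{\log k}/k$ for equal weights, long horizons, and bounded spectra with slope bounded away from zero. In that setting, sharing variables among stages is asymptotically better, although the objective is itself a sum over stages. Without a bound on the spectrum, the worst-case order is $k^{-1/2}$.

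**Key words.** extended polyhedral risk measure, spectral risk measure, CVaR, multistage stochastic programming, state dimension, discrepancy, lower bounds

**AMS subject classifications.** 90C15, 91B30, 11K38, 41A46

## 1. Introduction

Consider a stochastic linear program with a deterministic stage $0$ and random stages $t=1,\dots,T$, at which decisions $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ incur costs $d_t^\top x_t$. Let $Z_t=\sum_{s=1}^t d_s^\top x_s$ be the partial costs. Guigues and Römisch [GR12a], [GR12b] control them through the objective

$$\rho(Z)=\sum_{t=1}^T\theta_t\,\rho_\phi(Z_t),\qquad \theta_t\ge0,\quad \sum_{t=1}^T\theta_t=1,\tag{1}$$

where $\rho_\phi$ is a spectral risk measure (Acerbi [Ace02]). We use costs instead of revenues, and we omit their expectation and first-stage terms, which need no auxiliary variables.

When $\phi$ is a step function with $J$ jumps, (1) is an *extended polyhedral risk measure*, a notion introduced in [GR12a] following Eichhorn and Römisch [ER05]. The problem can then be solved by stochastic dual dynamic programming (SDDP) (Pereira and Pinto [PP91]). The price is a vector of $TJ$ first-stage variables that enters the state [GR12a, (46)–(47) and Table 1].

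The size of this vector matters, since the iteration bounds of Lan [Lan22], Zhang and Sun [ZS22], and Leclère [Lec26] are exponential in the state dimension. Dimension-free bounds, such as that of Barros et al. [BGLM26] for deterministic problems, deteriorate rapidly with $T$ instead.

We ask how far $TJ$ can be reduced if stage costs are bounded and a small relative error is accepted. An obvious approach keeps $n$ stages and a coarser spectrum with $J$ jumps. For bounded $\phi$ it gives an error $O(1/n+1/J^2)$, that is, $O(k^{-2/3})$ with $k=nJ$ variables. Our results are collected in Table 1.

**Table 1.** *Order of the best relative error with $k$ first-stage variables, for bounded stage costs, equal weights, large $k$, and $T\ge48k$. The upper bounds hold for all weights and all $T$. In the first two rows the constants depend on $\phi$.*

| Spectrum | Sums of one-period measures | All measures of Definition 2.1 |
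|---|---|---|
| fixed nonconstant step function | $1/k$ | $1/k$ |
| bounded, slope bounded away from $0$ | $\sqrt{\log k}/k$ | between $1/k$ and $(\log\log k)^2/k$ |
| worst case over all spectra | $1/\sqrt k$ | $1/\sqrt k$ |

The second row is the main result. It says that a continuum of confidence levels costs almost no more than a single conditional value-at-risk (CVaR). It also says that the form used for spectral risk in [GR12a], in which every stage has its own variables, is asymptotically suboptimal, whichever one-period extended polyhedral measures are used. We do not close the remaining factor $(\log\log k)^2$.

The closest earlier lower bounds that we know come from elicitation theory (Frongillo and Kash [FK21]; Finocchiaro, Frongillo, and Waggoner [FFW21]). They concern the exact recovery of one-period functionals. Bäuerle and Glauner [BG21] treat a spectral risk measure of the total cost through an outer problem over functions. We know of no earlier approximation bounds for (1) in terms of the state dimension.

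Several of our tools are classical. The order $\sqrt{\log k}/k$ is that of planar discrepancy, due to Roth [Rot54] and Davenport [Dav56] in $L_2$ and to Halász [Hal81] in $L_1$. We use the random digit shifts of Chen [Che83] and the test function of Halász; see [DHP15] for both techniques. Antipodal arguments are standard in the theory of widths (Pinkus [Pin85]). The new ingredients are Lemma 3.4, which reduces arbitrary one-period formulas to point sets, and the construction of section 4, which goes below the discrepancy bound.

Section 2 defines the approximation problem and proves lower bounds for the whole class. Section 3 treats sums of one-period risk measures. Section 4 shows how to share variables among stages.

We use the following notation:

- $c$ and $C$ are positive absolute constants, which may change between occurrences.
- $|A|$ is the Lebesgue measure of $A$, and $\operatorname{osc}_A f=\sup_Af-\inf_Af$.
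- $Q_X$ is the quantile function of $X$, extended to $0$ and $1$ by its limits, and $Q_t=Q_{Z_t}$.
- For a half-open dyadic interval $I$, the Haar function $\chi_I$ is $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.
- $(f\otimes g)(\tau,v)=f(\tau)g(v)$.

## 2. Extended polyhedral risk measures of given width

### 2.1. General setting

A *spectrum* is a nondecreasing function $\phi:(0,1)\to[0,\infty)$ with integral one, and

$$\rho_\phi(X)=\int_0^1Q_X(u)\phi(u)\,du.$$

The spectrum $\alpha^{-1}1_{(1-\alpha,1)}$ gives $\mathrm{CVaR}_\alpha(X)=\inf_y\{y+\alpha^{-1}\mathbb E(X-y)^+\}$ (Rockafellar and Uryasev [RU02]). Every $\rho_\phi$ is a mixture of the $\mathrm{CVaR}_\alpha$ under a probability measure on $(0,1]$; see [Ace02].

Let $\mathcal Z_T$ be the class of adapted processes, on arbitrary filtered probability spaces with $\mathcal F_0$ trivial, such that

$$Z_0=0,\qquad |Z_t-Z_{t-1}|\le1/T,\quad t=1,\dots,T.$$

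If stage costs are bounded by $M$ in absolute value, the partial costs divided by $MT$ belong to $\mathcal Z_T$. For $Z\in\mathcal Z_T$ we have $|Q_t|\le1$ and $|Q_t-Q_{t-1}|\le1/T$.

**Definition 2.1.** *A functional $\tilde\rho$ is* extended polyhedral of width $k$ *if, for some fixed matrices and vectors,*

$$\tilde\rho(Z)=\left\{\begin{array}{l}\inf\ \mathbb E\big[\sum_{t=0}^Tc_t^\top y_t\big]\\ y_0\in\mathbb R^k,\quad y_t\ \text{integrable and }\mathcal F_t\text{-measurable},\\ A_ty_t\le a_t,\quad t=0,\dots,T,\\ \sum_{s=0}^tB_{t,s}y_{t-s}=Z_tb_t+\tilde b_t,\quad t=1,\dots,T.\end{array}\right.\tag{2}$$

*It is* separable *if $\tilde\rho(Z)=\sum_t\rho^t(Z_t)$, where the $\rho^t$ are one-period functionals of the form (2) whose widths add up to $k$.*

This is [GR12a, Definition 2.4] with affine right-hand sides, the case to which SDDP is applied there.

**Definition 2.2.** *The* error *of $\tilde\rho$ is $\sup_{Z\in\mathcal Z_T}|\tilde\rho(Z)-\rho(Z)|$. Given $T,\theta,\phi$, we write $e_k$ for its infimum over functionals of width at most $k$, and $e_k^{\rm sep}$ for its infimum over the separable ones.*

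Thus $e_k\le e_k^{\rm sep}$. All our upper bounds use functionals of the form

$$\tilde\rho(Z)=\inf_{y\in\mathbb R^k}\sum_{t=1}^T\mathbb E\,g_t(y,Z_t),\tag{3}$$

where each $g_t$ is a maximum of finitely many linear functions. Epigraph and slack variables at stage $t$ put (3) in the form (2). Under interstage independence, the dynamic programming equations are

$$\mathcal Q_t(x_{t-1},z_{t-1},y)=\mathbb E\left(\begin{array}{l}\inf\ g_t(y,z_t)+\mathcal Q_{t+1}(x_t,z_t,y)\\ z_t=z_{t-1}+d_t^\top x_t,\ \ x_t\in\mathcal X_t(x_{t-1},\xi_t)\end{array}\right),$$

with $\mathcal Q_{T+1}\equiv0$ and $y$ chosen at stage $0$. The state thus grows by $k+1$ coordinates. If the error is $\mathcal E$, an optimal policy for $\tilde\rho$ is within $2MT\mathcal E$ of optimal for $\rho$.

For the lower bounds we use only *elementary* processes, meaning processes on a finite space whose outcome is revealed at stage $1$. They occur as partial costs of interstage independent linear programs: let $x_1$ equal a random unit vector and impose $x_t=x_{t-1}$ afterwards. For elementary $Z$, problem (2) splits by outcomes once $y_0$ is fixed, so

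$$\tilde\rho(Z)=\inf_{y\in\mathbb R^k}\mathbb E\,g(y,Z),\qquad g\text{ jointly convex}.\tag{4}$$

Here $g$ is the value function of a linear program. If the error is finite, then $g$ is finite somewhere and hence nowhere equal to $-\infty$. The lower bounds use only (4), applied to $\tilde\rho$ or to each $\rho^t$. They require neither coherence nor any limit on the number of later variables.

### 2.2. Lower bounds for all measures of width $k$

**Lemma 2.3.** *Let $Z^a=Z^0+\sum_{i=1}^na_iB^i$, $a\in[-1,1]^n$, be elementary processes in $\mathcal Z_T$ on a common space, with $\rho(Z^a)$ affine in $a$. Let $\sigma$ be an independent fair sign revealed at stage $1$. Suppose that, for some $\gamma>0$ and all $a$,*

$$\rho(Z^{\sigma a})\ge\rho(Z^0)+\gamma\|a\|_1.$$

*Then $e_k\ge\gamma(n-k)/2$ for $1\le k<n$.*

*Proof.* Let $\tilde\rho$ satisfy (4) with finite error $\mathcal E$, and let $\eta>0$. At each vertex $a$ of the cube choose $y(a)$ with

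$$\mathbb E\,g(y(a),Z^a)\le\rho(Z^a)+\mathcal E+\eta.$$

Extend $y(\cdot)$ multilinearly. By convexity of $g$, the inequality holds on the whole cube.

Choose $w_1,\dots,w_n\in\mathbb R^{k+1}$ such that any $k+1$ of them are linearly independent. By compactness we can scale them so that, for every unit vector $x$, at most $k$ of the numbers $w_i^\top x$ lie in $(-1,1)$. Let $a_i(x)$ be the projection of $w_i^\top x$ onto $[-1,1]$. Then $a(\cdot)$ is continuous and odd, and $\|a(x)\|_1\ge n-k$.

By the Borsuk–Ulam theorem, $y(a)=y(-a)$ for some $a=a(x)$. Using this common vector in (4) gives

$$\rho(Z^{\sigma a})-\mathcal E\le\tilde\rho(Z^{\sigma a})\le\rho(Z^0)+\mathcal E+\eta.$$

Letting $\eta\to0$ proves the claim. ∎

**Theorem 2.4.** *Let $\theta_t=1/T$ and $k\ge1$.*

(i) *If $\phi$ is nonconstant and $T\ge4k$, then $e_k\ge\kappa/(128k)$, where $\kappa=\int_{1/2}^1\phi-\int_0^{1/2}\phi>0$.*

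(ii) *Let $n=\lceil\sqrt{2k}\,\rceil$ and $T\ge4(n+1)$. There is a step spectrum, depending on $k$, for which $e_k\ge c/\sqrt k$.*

*Proof.* A *tent* of half-width $w\in\mathbb N$ is a sequence $t\mapsto(w-|t-t_0|)^+/T$ with $t_0$ an integer. Its increments are bounded by $1/T$, and its sum is $w^2/T$.

(i) Take $Z^0=0$ and $2k$ disjoint tents of half-width $w=\lfloor T/(4k)\rfloor\ge T/(8k)$. Since $\rho_\phi(x)=x$ and $\rho_\phi(\sigma x)=\kappa|x|$ for real $x$, Lemma 2.3 applies with $\gamma=\kappa w^2/T^2\ge\kappa/(64k^2)$.

(ii) Let $\rho_\phi=\frac1n\sum_{i=1}^n\mathrm{CVaR}_{\alpha_i}$ with $\alpha_i=2\cdot3^{-i-1}$. For $X\ge0$,

$$\rho_\phi(X)=\int_0^\infty\psi(\mathbb P(X>x))\,dx,\qquad\psi(p)=\frac1n\sum_{i=1}^n\min(p/\alpha_i,1).$$

Let $\xi\in\{0,\dots,n+1\}$ satisfy $\mathbb P(\xi\ge i)=3^{-i}$ for $i\le n+1$, and put $Z^0_t=\min(t/T,1/2)\,\xi/(n+1)$. Place $n$ disjoint tents of half-width $w=\lfloor T/(4n+4)\rfloor$ in $[T/2,T]$. As perturbations take the $n^2$ products of a tent with an indicator $1_{\{\xi=i\}}$, $1\le i\le n$.

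The height of a tent is at most half the distance between adjacent values of $Z^0_t$. The values therefore keep their order, and $\rho(Z^a)$ is affine in $a$. Splitting the $i$th value into two equally likely values at distance $d$ from it raises $\rho_\phi$ by

$$d\,[2\psi(\alpha_i)-\psi(3^{-i})-\psi(3^{-i-1})]\ge d/(2n),$$

and these gains add over $i$. Lemma 2.3 with $\gamma=w^2/(2nT^2)$ gives $e_k\ge\gamma n^2/4\ge n/(512(n+1)^2)$. ∎

## 3. Sums of one-period risk measures

### 3.1. Upper bounds

Product grids already match Theorem 2.4 in the first and last rows of Table 1.

**Proposition 3.1.** *For all $T,\theta,\phi$ and $k\ge1$, we have $e_k^{\rm sep}\le3/\lfloor\sqrt k\rfloor$. If $\phi$ is a step function with $J$ jumps and $1\le J\le k$, then $e_k^{\rm sep}\le1/\lfloor k/J\rfloor$.*

*Proof.* Replace a distribution on the line by the uniform distribution on its quantiles of orders $(i-\frac12)/n$, $i=1,\dots,n$. The distribution function changes by at most $1/n$, so the integral of a function of total variation $V$ changes by at most $V/n$.

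On $\mathcal Z_T$, the function $\mathrm{CVaR}_\alpha(Z_t)$ has variation at most $1$ in $t$ and at most $2$ in $\alpha$. For the first claim, apply the replacement to $\theta$ and to the mixing measure of $\rho_\phi$, with $n=\lfloor\sqrt k\rfloor$. For the second, apply it only to $\theta$, with $n=\lfloor k/J\rfloor$. ∎

For bounded spectra it is better to use different confidence levels at different stages. We include a proof of the following classical estimate.

**Lemma 3.2.** *For $N=2^m$ there are random points $v_0,\dots,v_{N-1}\in[0,1)$ such that, for all integers $0\le n\le N$ and all $x\in[0,1]$,*

$$\mathbb E\big(\#\{i<n:v_i<x\}-nx\big)^2\le3(m+1).$$

*Almost surely, the deviation for $n=N$ is at most $1$ in absolute value for all $x$.*

*Proof.* Let $\omega_1,\omega_2,\dots$ be independent fair bits. If $i=\sum_{l\ge1}i_l2^{l-1}$ in binary, let $v_i$ have binary digits $i_l+\omega_l \pmod 2$.

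Split $\{0,\dots,n-1\}$ into at most $m+1$ dyadic blocks of distinct sizes $2^j$. The points of such a block are $(a+\zeta_j)2^{-j}$, $0\le a<2^j$. The digits of $\zeta_j$ are $\omega_{j+1},\omega_{j+2},\dots$, up to deterministic flips. The block contributes the deviation $\Delta_j=1_{\{\zeta_j<x_j\}}-x_j$, where $x_j$ is the fractional part of $2^jx$.

Let $j<j'$ and condition on $(\omega_l)_{l>j'}$. This fixes $\Delta_{j'}$, while $\zeta_j$ is uniform on a grid of mesh $2^{j-j'}$. Hence $|\mathbb E\Delta_j\Delta_{j'}|\le2^{j-j'}$. Together with $|\Delta_j|\le1$, this proves both assertions. ∎

**Theorem 3.3.** *Let $\phi\le L$. For all $T$, $\theta$, and $k\ge2$, some convex combination of at most $k$ functionals $\mathrm{CVaR}_{\alpha_i}(Z_{t_i})$ has error at most $CL\sqrt{\log k}/k$.*

*Proof.* Let $N=2^m\in(k/2,k]$. We may assume $N>L$, since any single CVaR has error at most $2$. Put $\Theta_t=\sum_{s\ge t}\theta_s$ and $t_i=\max\{t:i<N\Theta_t\}$, and define

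$$\hat\rho(Z)=\frac LN\sum_{i=0}^{N-1}\int_0^1Q_{t_i}(u)\,1_{\{Lv_i<\phi(u)\}}\,du.$$

The $i$th integral is zero or equals $\alpha_i\mathrm{CVaR}_{\alpha_i}(Z_{t_i})$, where $\alpha_i=|\{\phi>Lv_i\}|$. Summation by parts gives

$$\hat\rho(Z)-\rho(Z)=\sum_{t=1}^T\int_0^1(Q_t-Q_{t-1})(u)\,D_t(u)\,du,$$

$$D_t(u)=\frac LN\,\#\{i<N\Theta_t:Lv_i<\phi(u)\}-\Theta_t\phi(u).$$

The error of $\hat\rho$ is therefore at most $\frac1T\sum_t\int|D_t|$. By Lemma 3.2, this quantity has expectation at most $(L/N)(1+\sqrt{3(m+1)})$. Fix points that satisfy this bound and the last assertion of the lemma.

The total weight $w=(L/N)\sum_i\alpha_i=1+\int D_1$ satisfies $|w-1|\le L/N<1$. Thus $\hat\rho/w$ is a convex combination of CVaRs. It is bounded by $1$ on $\mathcal Z_T$, so it differs from $\hat\rho$ by at most $L/N$. ∎

### 3.2. A matching lower bound

Discrepancy theory does not apply directly, because the terms $\rho^t$ need not be spectral. We first show that a one-period formula which is nearly additive on comonotone variables behaves like a spectrum with few jumps.

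Let $n$ be even and let $\xi$ be uniform on $\{1,\dots,n\}$. On the simplex $\Sigma=\{a\in\mathbb R_+^{n+1}:\sum_ja_j=1\}$, with vertices $\mathbf e_0,\dots,\mathbf e_n$, put

$$X(a)=\sum_{j=0}^na_j1_{\{\xi>j\}}.$$

These are exactly the nondecreasing functions of $\xi$ with values in $[0,1]$. The *second differences* of a linear form $\ell(a)=\sum_jc_ja_j$ are $b_j=2c_j-c_{j-1}-c_{j+1}$, $0<j<n$.

**Lemma 3.4.** *Let $\mathcal R(a)=\inf_{y\in\mathbb R^k}\mathbb E\,g(y,X(a))$, where $k\ge0$ and $g$ is jointly convex with values in $(-\infty,\infty]$. Suppose that $\ell\le\mathcal R\le\ell+\delta$ on $\Sigma$ for a linear form $\ell$. Then $|b_j|\le n^2\delta$ for all but at most $3k$ indices $j$.*

*Proof.* An infimum of expectations is concave in the law. The law of $X(\mathbf e_j)$ is the average of the laws of $X(\mathbf e_{j-1})$ and $X(\mathbf e_{j+1})$. Hence $b_j\ge-2\delta$ for all $j$.

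Call $j$ *large* if $b_j>n^2\delta$. If a large index lies strictly between two even indices $i<i'$, then

$$c_{(i+i')/2}-\frac{c_i+c_{i'}}2=\frac12\sum_{i<j<i'}\min(j-i,i'-j)\,b_j>\frac12\Big(n^2\delta-\frac{n^2}4\,2\delta\Big)\ge\delta.\tag{5}$$

Suppose there are more than $3k$ large indices. Taking every third one gives $k+1$ of them at mutual distances at least $3$. Choose an even index strictly between each two consecutive ones, and add $0$ and $n$. We obtain a set $S$ of $k+2$ even indices, any two of which satisfy (5). Choose $\eta>0$ so that the left side of (5) exceeds $\delta+\eta$ for all these pairs.

For $j\in S$ choose $y_j$ with $\mathbb E\,g(y_j,X(\mathbf e_j))\le c_j+\delta+\eta$. By Radon's theorem, there are $a,a'\in\Sigma$ with disjoint supports in $S$ and $\sum a_jy_j=\sum a'_jy_j=:y$. By convexity,

$$\mathbb E\,g(y,X(a))\le\ell(a)+\delta+\eta,\qquad\mathbb E\,g(y,X(a'))\le\ell(a')+\delta+\eta.\tag{6}$$

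On $[0,1)$, the function $j_a(x)=n\,\mathbb P(X(a)\le x)$ takes the value $j$ on an interval of length $a_j$. Thus $\ell(a)=\int_0^1c_{j_a(x)}dx$. The function $(j_a+j_{a'})/2$ is integer valued, right continuous, and nondecreasing, so it equals $j_{a''}$ for some $a''\in\Sigma$. The law of $X(a'')$ is the average of the laws of $X(a)$ and $X(a')$. By (6),

$$\ell(a'')\le\mathcal R(a'')\le\tfrac12(\ell(a)+\ell(a'))+\delta+\eta.$$

But $j_a(x)$ and $j_{a'}(x)$ are distinct elements of $S$ for every $x$. Integrating the left side of (5) over $x$ gives a contradiction. ∎

**Theorem 3.5.** *Let $\theta_t=1/T$. Suppose that $\phi\le L$ and that $\phi(u')-\phi(u)\ge\lambda(u'-u)$ for all $u<u'$, where $\lambda>0$. There is $k_0$, depending only on $L/\lambda$, such that*

$$e_k^{\rm sep}\ge c\lambda\,\frac{\sqrt{\log k}}k\qquad\text{for }k\ge k_0\text{ and }T\ge48k.$$

*Proof.* Let $\tilde\rho=\sum_t\rho^t$ have width at most $k$ and finite error $\mathcal E$. Choose $N=2^m\in[6k,12k)$, and put $r=\lfloor m/6\rfloor$ and $n=2^r$. For large $k$ we have $r\ge1$, and in all cases $n^6\le N$.

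*Step 1: exceptional points.* Put $s_t=\min(t/T,1/2)$. For $a\in\Sigma$, the process $(s_tX(a))_t$ belongs to $\mathcal Z_T$, and its risk $\rho$ is linear in $a$. The functions $\mathcal R_t(a)=\rho^t(s_tX(a))$ are finite and convex on $\Sigma$. Let $\ell_t$ be a linear form that supports $\mathcal R_t$ on $\Sigma$ at the barycenter $\bar a$. Then $0\le\mathcal R_t-\ell_t\le\delta_t$, where

$$\delta_t=\sum_{j=0}^n(\mathcal R_t-\ell_t)(\mathbf e_j)=\sum_{j=0}^n\mathcal R_t(\mathbf e_j)-(n+1)\mathcal R_t(\bar a).$$

Since $\sum_t\mathcal R_t$ is within $\mathcal E$ of a linear function, $\sum_t\delta_t\le2(n+1)\mathcal E$. By Lemma 3.4, the second differences of $\ell_t$ satisfy $|b_{t,j}|\le n^2\delta_t$, except for at most $3k$ pairs $(t,j)$.

Let $T'=\lfloor T/2\rfloor$ and $\tau_t=(t-T+T')^+/T'$. We call the points $(\tau_t,j/n)$ corresponding to these pairs *exceptional*.

*Step 2: Halász's function.* For $l=0,\dots,r-1$, divide the unit square into $N$ dyadic boxes $I\times K$ with $|I|=2^l/N$ and $|K|=2^{-l}$. At least $N/2$ of them are *empty*, meaning that their interior contains no exceptional point. Let $f_l$ be the sum of $\chi_I\otimes\chi_K$ over the empty boxes. With $\gamma=1/(2\sqrt r)$, put

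$$H=\operatorname{Im}\prod_{l=0}^{r-1}(1+\mathrm i\gamma f_l),\qquad F(\tau,u)=\int_0^\tau\!\!\int_0^uH.$$

Then $|H|\le(1+\gamma^2)^{r/2}\le2$.

Consider a product of distinct $f_l$ with smallest index $l$ and largest index $l+d$. In each coordinate, the finest Haar function is multiplied by functions that are constant on its support. The product is therefore a sum of terms $\pm\chi_I\otimes\chi_K$ over disjoint boxes with $|I|=2^l/N$ and $|K|=2^{-l-d}$, each contained in an empty box.

The double primitive of $\chi_I\otimes\chi_K$ is $\Lambda_I\otimes\Lambda_K$, where $\Lambda_I$ is the distance to the complement of $I$. Hence $F$ vanishes at the exceptional points and on the boundary of the square. Moreover, $H(\cdot,u)$ has integral zero over each dyadic interval of length $n/(2N)$. Thus $F$ is $(n/N)$-Lipschitz in $u$, and $|F|\le n/N$.

*Step 3: a test process.* Let $\bar Z_t=s_tX(\bar a)=s_t\xi/(n+1)$ and

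$$Z_t=\bar Z_t+\frac n6\Big[F\Big(\tau_t,\frac\xi n\Big)-F\Big(\tau_t,\frac{\xi-1}n\Big)\Big].$$

Only the first term changes up to time $T-T'$. Afterwards only the second changes, by at most $1/(3T')\le1/T$ per stage. So $Z\in\mathcal Z_T$.

The second term vanishes unless $s_t=1/2$, and it is bounded by $n/(6N)\le1/(4n+4)$. Hence $Z_t=s_tX(a^t)$ with $a^t\in\Sigma$. For any linear form $\ell$ with second differences $b_j$, two summations by parts give

$$\ell(\bar a)-\ell(a^t)=\frac n3\sum_{j=1}^{n-1}b_jF(\tau_t,j/n).\tag{7}$$

Apply (7) to $\ell_t$. The exceptional pairs contribute nothing, so

$$\tilde\rho(\bar Z)-\tilde\rho(Z)\le\frac n3\cdot n\cdot\frac nN\sum_tn^2\delta_t\le\frac{2n^5(n+1)}{3N}\,\mathcal E\le\mathcal E.$$

Next apply (7) to $a\mapsto\rho_\phi(X(a))$, whose second differences are

$$\beta_j=\int_{j/n}^{(j+1)/n}\phi-\int_{(j-1)/n}^{j/n}\phi\ \ge\ \lambda/n^2.$$

Let $\mu$ place mass $n\beta_j/T$ at $(\tau_t,j/n)$ for each pair $(t,j)$. Its total mass is at most $L$, and $\rho(\bar Z)-\rho(Z)=\frac16\int F\,d\mu$. Consequently,

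$$18\,\mathcal E\ge\int F\,d\mu.\tag{8}$$

*Step 4: estimating the integral.* Let $I\times K$ be an empty box. Its endpoints and midpoint in the second coordinate are multiples of $1/n$, so $\sum_jn\beta_j\Lambda_K(j/n)\ge\lambda|K|^2/4$.

Since $T'\ge2N$, the middle half of $I$ contains at least $|I|T'/4$ points $\tau_t$. Hence $\frac1T\sum_t\Lambda_I(\tau_t)\ge|I|^2/48$. The linear part $\gamma\sum_lf_l$ of $H$ therefore contributes at least

$$\gamma r\cdot\frac N2\cdot\frac\lambda{192N^2}=\frac{\lambda\sqrt r}{768N}$$

to (8). A product with extreme indices $l$ and $l+d$ has a double primitive bounded by $2^{-d}/(4N)$. All other terms of $H$ have at least three factors. Their total contribution has absolute value at most

$$Lr\sum_{d\ge2}\frac{2^{-d}}{4N}\gamma^2\big((1+\gamma)^{d-1}-1\big)\le\frac{Lr\gamma^3}{4N}\sum_{d\ge2}(d-1)\Big(\frac32\Big)^{d-2}2^{-d}=\frac L{8\sqrt r\,N}.$$

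For $r\ge192L/\lambda$, (8) gives $\mathcal E\ge c\lambda\sqrt r/N$, as required. ∎

## 4. Sharing first-stage variables among stages

### 4.1. Risk measures generated by a function space

A functional of costs is *coherent* if it is monotone, convex, positively homogeneous, and increases by $r$ when a constant $r$ is added to each of $Z_1,\dots,Z_T$.

**Theorem 4.1.** *Let $\phi\le L$. For all $T$, $\theta$, and $k\ge3$, there is a coherent functional $\tilde\rho$ of the form (3) and of width at most $k$ such that*

$$0\le\tilde\rho(Z)-\rho(Z)\le CL\,\frac{(\log\log k)^2}k\qquad\text{for all }Z\in\mathcal Z_T.$$

We derive this from a statement about functions of two variables. A function $f(\tau,v)$ on $[0,1)\times[0,1]$ is *simple* if it is constant in $\tau$ on each interval of a finite partition and affine in $v$ between finitely many fixed nodes. Its values at the nodes are arbitrary.

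A function $q:[0,1)\times[0,1]\to[-\frac12,\frac12]$ is *admissible* if it is $1$-Lipschitz in $\tau$ and nondecreasing in $v$. We say that $z$ *separates $q(\tau,\cdot)$ at $v$* if $q(\tau,x)\le z$ for $0\le x<v$ and $q(\tau,x)\ge z$ for $v<x\le1$.

**Proposition 4.2.** *Let $\nu$ be a probability measure on $[0,1]$. Let $m\ge2$ be an integer, $N=2^m$, and $R=\lceil14\log_2m\rceil$. There is a linear space $W$ of simple functions, containing $(\tau,v)\mapsto v$ and of dimension at most $(R+26)N$, with the following property. For every admissible $q$ there are $f\in W$ and a measurable $\Gamma\ge0$ such that*

$$\iint\Gamma(\tau,v)\,\nu(dv)\,d\tau\le\frac{R+150}N$$

*and, for all $\tau,v,v'$ and every $z$ separating $q(\tau,\cdot)$ at $v$,*

$$f(\tau,v')\ge f(\tau,v)+z(v'-v)-\Gamma(\tau,v).\tag{9}$$

*Proof of Theorem 4.1.* Let $\nu$ be the image of Lebesgue measure under $v(u)=\phi(u)/L$, and take $W$ from Proposition 4.2. Divide $[0,1)$ into consecutive intervals $E'_1,E_1,\dots,E'_T,E_T$ with $|E'_t|=1/(2T)$ and $|E_t|=\theta_t/2$. Define

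$$g_t(f,z)=2L\int_{E_t}\Big[\int f(\tau,v)\,\nu(dv)+\sup_{v'\in[0,1]}\big(v'z-f(\tau,v')\big)\Big]d\tau,$$

$$\tilde\rho(Z)=\inf_{f\in W}\sum_{t=1}^T\mathbb E\,g_t(f,Z_t).$$

This restricts the conjugate representation of spectral risk measures (Pichler [Pic15]) to a space that links the stages.

The supremum is a maximum over the values and one-sided limits at finitely many nodes. Hence $g_t$ is a maximum of finitely many linear functions of $(f,z)$, and $\tilde\rho$ has the form (3) with width $\dim W$. Convexity and positive homogeneity follow. Monotonicity holds because $v'\ge0$. The translation property follows on replacing $f$ by $f+rv$, since $L\int v\,d\nu=1$.

Writing the expectations in terms of quantiles, we find

$$\tilde\rho(Z)-\rho(Z)=\inf_{f\in W}2L\sum_t\int_{E_t}\int_0^1\sup_{v'}\big[(v'-v(u))Q_t(u)+f(\tau,v(u))-f(\tau,v')\big]\,du\,d\tau.\tag{10}$$

The choice $v'=v(u)$ shows that this is nonnegative.

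Given $Z\in\mathcal Z_T$, put $q_t(x)=Q_t(\nu([0,x]))$. Let $q(\tau,\cdot)=q_t/2$ on $E_t$, and interpolate linearly from $q_{t-1}/2$ to $q_t/2$ on $E'_t$. Then $q$ is admissible. We have $\nu([0,x])\le u$ for $x<v(u)$ and $\nu([0,x])\ge u$ for $x>v(u)$. Hence, for $\tau\in E_t$, the number $Q_t(u)/2$ separates $q(\tau,\cdot)$ at $v(u)$.

Insert in (10) twice the function $f$ given by Proposition 4.2. By (9), the supremum is at most $2\Gamma(\tau,v(u))$. The error is therefore at most $4L(R+150)/N$.

For large $k$, take the largest $m$ with $(R+26)N\le k$. Then $R\le C\log\log k$ and $N\ge ck/\log\log k$, which gives the bound. For the remaining $k$, take $W=\operatorname{span}\{v\}$. The choice $f=0$ in (10) then bounds the error by $L$. ∎

### 4.2. Construction of the space

We approximate $\Phi(\tau,v)=\int_0^vq(\tau,x)\,dx$ through its Haar expansion in $\tau$. A direct discretization would use $N$ steps in $v$ on each of $m$ levels. However, steps are needed only where $q$ increases appreciably in $v$. There $\Phi$ is curved enough to absorb stray steps at the same location. One variable can therefore drive steps on many levels at once.

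*Proof of Proposition 4.2.* Put $\varepsilon=1/N$. Throughout, $I\subseteq[0,1)$ is a dyadic interval of level $j\in\{0,\dots,m-1\}$, so that $|I|=2^{-j}$. We write $h=2^j/N$, so that $|I|h=\varepsilon$.

*Step 1: the space.* Let $P=P_{[0,1)}=\{0,\varepsilon,\dots,1-\varepsilon\}$. Recursively, distribute the points of $P_I$ alternately to the two halves of $I$. Then $P_I$ is the part in $[0,1)$ of an arithmetic progression with difference $h$. Each $p\in P$ lies in $P_I$ for exactly one interval $I=I_j(p)$ of level $j$, and these intervals are nested.

For each level choose nodes in $[0,1]$, including $0$ and $1$, such that the open intervals between them have both length and $\nu$-measure at most $mh$. We call these intervals *blocks*. A uniform grid together with quantiles of $\nu$ achieves this with at most $2+2/(mh)$ nodes. Let $V_j$ be the space of functions on $[0,1]$ that are affine on each block.

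Let $W_0$ be spanned by the functions $1_I\otimes b$ and $\chi_I\otimes b$ with $b\in V_j$, and by the continuous piecewise affine functions of $v$ with nodes at the multiples of $\varepsilon$. Then

$$\dim W_0\le N+1+\sum_{j=0}^{m-1}6\cdot2^j\Big(2+\frac2{mh}\Big)\le26N.$$

The space $W$ is spanned by $W_0$ and the $RN$ functions

$$\psi_{p,r}=\sum_{\substack{0\le j<m\\ j\equiv r\ (\mathrm{mod}\ R)}}2^{j/4}\,\chi_{I_j(p)}\otimes1_{[p,1]},\qquad p\in P,\quad0\le r<R.\tag{11}$$

Now let $q$ be admissible. Extend it by $-3$ for $v<0$ and by $3$ for $v>1$. Let $\bar q_I(v)$ be the mean of $q(\cdot,v)$ over $I$, let $q_I(v)=|I|^{-1}\int q(\tau,v)\chi_I(\tau)\,d\tau$, and put $\omega_I(A)=\operatorname{osc}_A\bar q_I$.

The functions $\bar q_I\pm q_I$ are the means over the halves of $I$, so they are nondecreasing. Together with the Lipschitz condition, this gives

$$|q_I|\le\frac{|I|}4,\qquad\operatorname{osc}_Aq_I\le\omega_I(A),\qquad\big|\operatorname{osc}_Aq(\tau,\cdot)-\omega_I(A)\big|\le|I|\quad(\tau\in I).\tag{12}$$

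For $\tau,v,v',z$ as in (9), let $Y$ be the open interval between $v$ and $v'$. Write

$$D=\int_Y|q(\tau,x)-z|\,dx,\qquad[G]=G(\tau,v)-G(\tau,v').$$

Since $D=\Phi(\tau,v')-\Phi(\tau,v)-z(v'-v)$, inequality (9) is equivalent to

$$[f-\Phi]\le D+\Gamma(\tau,v).\tag{13}$$

We construct $f$ through two intermediate functions $f^0$ and $f^1$. None of them depends on the choice of $\tau,v,v',z$.

*Step 2: discarding steep regions.* Let $O_I$ be the union of all open intervals $A\subset\mathbb R$ with $|A|=4h$ and $\omega_I(A)\le(m+1)|I|$. Let $\Phi_0\in W_0$ be the piecewise affine interpolant of $\int_0^v\bar q_{[0,1)}$ at the multiples of $\varepsilon$. Its interpolation error is at most $\varepsilon$. Put

$$G_I(v)=\int_0^vq_I\,1_{O_I},\qquad f^0=\Phi_0+\sum_I\chi_I\otimes G_I.$$

The Haar sum $\bar q_{[0,1)}+\sum_I\chi_I\otimes q_I$ is within $\varepsilon/2$ of $q$. Therefore

$$[f^0-\Phi]\le3\varepsilon+\sum_{I\ni\tau}\frac{|I|}4\,|Y\setminus O_I|.$$

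The levels with $8h>|Y|$ contribute a geometric sum, which is at most $4\varepsilon$.

Consider a level with $8h\le|Y|$. The function $|q(\tau,x)-z|$ is nondecreasing as $x$ moves from $v$ to $v'$. It exceeds $m|I|$ on a final part $B$ of $Y$, and $|B|\le D/(m|I|)$. By (12), the interior $A$ of the remaining part satisfies $\omega_I(A)\le(m+1)|I|$.

If $|A|\ge4h$, then $A\subseteq O_I$. Otherwise $|A|\le|B|$. In both cases $|Y\setminus O_I|\le2|B|$, so the level contributes at most $D/(2m)$. Hence

$$[f^0-\Phi]\le D/2+7\varepsilon.\tag{14}$$

*Step 3: discretization.* We first define a step function $\tilde G_I$. Consider a cell $[p,p+h)$ of the progression containing $P_I$, and the set $[p-h,p+2h]\setminus O_I$. No point of $O_I$ lies between two points of this set, since each component of $O_I$ has length at least $4h$. So $G_I$ is constant on the set.

Let $\tilde G_I$ take this constant value on the cell, or the value $G_I(p)$ if the set is empty. By (12), the jumps of $\tilde G_I$ are at most $\varepsilon$ in absolute value, and

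$$|\tilde G_I-G_I|\le\frac\varepsilon2,\qquad|\tilde G_I-G_I|(x)\le\frac\varepsilon{4m}\quad\text{if }\Big[x-\frac hm,x+\frac hm\Big]\not\subseteq O_I.\tag{15}$$

The *window* of $x$ at level $j$ is $[x-m^3h,x+m^3h]$. A block of level $j$ is *flat* for $I$ if it contains a point whose window $A$ satisfies $\omega_I(A)\le2|I|$. Otherwise it is *sloped*. By (12),

$$\operatorname{osc}_Aq(\tau,\cdot)>|I|\quad\text{if }\tau\in I\text{ and }A\text{ is the window of a point of a sloped block}.\tag{16}$$

A flat block $B$ lies in $O_I$. By (12), $G_I$ is within $mh\,\omega_I(B)$ of its affine interpolant $G_{I,B}$ on $B$. Define

$$H_I(\tau,x)=\begin{cases}\chi_I(\tau)G_I(x)&\text{at nodes},\\ \chi_I(\tau)\tilde G_I(x)&\text{on sloped blocks},\\ \chi_I(\tau)G_{I,B}(x)+1_I(\tau)\,mh\,\omega_I(B)&\text{on a flat block }B,\end{cases}$$

and put $f^1=\Phi_0+\sum_IH_I$. We estimate the errors $H_I-\chi_I\otimes G_I$ on the two kinds of blocks.

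*Flat blocks.* Here the error lies in $[0,2mh\,\omega_I(B)]$. Let $\Gamma_1\ge0$ be the sum of these errors over all $I$.

By the way $q$ was extended, a window that witnesses flatness lies in $[0,1]$. So flat blocks exist only if $2m^3h\le1$. In that case, cover $[0,1]$ by at most $3/(m^3h)$ intervals of length $m^3h/2$. All flat blocks meeting one such interval lie in a single witnessing window, because $2mh+m^3h/2\le m^3h$. Since $\bar q_I$ is monotone,

$$\sum_{B\text{ flat}}\omega_I(B)\le\frac{6|I|}{m^3h}.$$

As $\nu(B)\le mh$, each level contributes at most $12\varepsilon/m$ to $\int\Gamma_1(\tau,\cdot)\,d\nu$. Thus $\iint\Gamma_1\,d\nu\,d\tau\le12\varepsilon$.

*Sloped blocks.* Call $I$ *critical* for $x$ if $x$ lies in a sloped block of $I$ and $[x-h/m,x+h/m]\subseteq O_I$. In this case, every defining interval of $O_I$ that meets this segment contains one of its endpoints. By connectedness, two overlapping defining intervals cover the segment. So, for $\tau\in I$, the oscillation of $q(\tau,\cdot)$ on it is at most $(2m+3)|I|$.

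Suppose that $I'\subset I$ are both critical for $x$ and that their levels differ by at least $R$. Since $2^R\ge m^{14}$, the segment for $I'$ contains the window for $I$. For $\tau\in I'$, (16) gives $|I|<(2m+3)|I'|\le|I|$, which is impossible.

Hence at most $R$ intervals $I\ni\tau$ are critical for $x$. By (15), the errors from sloped blocks at $(\tau,x)$ sum to at most $(R+1)\varepsilon/2$ in absolute value. Since $\Gamma_1(\tau,v')\ge0$, we obtain

$$[f^1-f^0]\le(R+1)\varepsilon+\Gamma_1(\tau,v).\tag{17}$$

*Step 4: sharing the steps.* Let $S_I$ be the set of points of $P_I$ in sloped blocks of $I$, and let $a_{I,p}$ be the jump of $\tilde G_I$ at $p$. Then $|a_{I,p}|\le\varepsilon$ and

$$f^1-\sum_I\sum_{p\in S_I}a_{I,p}\,\chi_I\otimes1_{[p,1]}\in W_0.$$

In $f^1$, replace each term of this double sum by $a_{I,p}2^{-j/4}\psi_{p,\,j\bmod R}$. The result lies in $W$. By (11), it differs from $f^1$ by the stray terms

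$$a_{I,p}\,2^{s/4}\,\chi_{I_{j+s}(p)}\otimes1_{[p,1]},\tag{18}$$

where $s$ is a nonzero multiple of $R$ with $0\le j+s<m$.

*Terms with $s<0$.* Those belonging to a given interval $I'=I_{j+s}(p)$, of level $j'$, sum to $\chi_{I'}\otimes b$. Here $b$ is a step function with jumps only in $P_{I'}$, each of size at most $\varepsilon\sum_{i\ge1}2^{-iR/4}\le2\varepsilon/m^3$.

A block of level $j'$ contains at most $m$ points of $P_{I'}$. So $b$ is uniformly within $2\varepsilon/m^2$ of some $b'\in V_{j'}$. Subtract all the functions $\chi_{I'}\otimes b'\in W_0$, and call the result $f\in W$. What remains of the terms with $s<0$ is bounded by $2\varepsilon/m\le\varepsilon$. It contributes at most $2\varepsilon$ to $[f-f^1]$.

*Terms with $s>0$.* Fix one of the at most $m^2$ pairs $(j,s)$, and let $I\ni\tau$ have level $j$. Only the points of $S_I$ in $(\min(v,v'),\max(v,v')]$ contribute to $[f-f^1]$. List them as $p_1,\dots,p_n$, from $v$ towards $v'$. Their contribution is at most $n\varepsilon2^{s/4}$. Put $n_s=64m^52^{s/4}$.

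Suppose first that $n\ge n_s$. Let $K=2m^3$ and $b=\lfloor n/(4K)\rfloor$, so that $b\ge n/(8K)$ and $(b+1)K\le n/2$. Consecutive points $p_i$ are at least $h$ apart. The windows of $p_K,p_{2K},\dots,p_{bK}$ therefore have disjoint interiors and lie strictly between $v$ and $p_{(b+1)K}$.

By (16) and monotonicity, $|q(\tau,x)-z|\ge b|I|$ between $p_{(b+1)K}$ and $v'$. This segment has length at least $nh/2$. Hence

$$D\ge\frac{n^2\varepsilon}{32m^3},\qquad\text{so that}\qquad n\varepsilon2^{s/4}\le\frac D{2m^2}.$$

Suppose now that $n<n_s$. Let $S_{I,s}(v)$ consist of the first $\lfloor n_s\rfloor$ points of $S_I$ in $(v,1]$ and the last $\lfloor n_s\rfloor$ points in $[0,v]$, or all of them where there are fewer. By (18), the contribution is at most

$$\Gamma_{j,s}(\tau,v)=\varepsilon2^{s/4}\,\#\{p\in S_{I,s}(v):\tau\in I_{j+s}(p)\},$$

which does not depend on $v'$ or $z$. Each $I_{j+s}(p)$ occupies a fraction $2^{-s}$ of $I$. Since $s\ge R$, for every $v$ we have

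$$\int_0^1\Gamma_{j,s}(\tau,v)\,d\tau\le2n_s\varepsilon\,2^{-3s/4}=128m^52^{-s/2}\varepsilon\le\frac{128\varepsilon}{m^2}.$$

With $\Gamma_2=\sum_{j,s}\Gamma_{j,s}$, the two cases give

$$[f-f^1]\le D/2+2\varepsilon+\Gamma_2(\tau,v),\qquad\iint\Gamma_2\,d\nu\,d\tau\le128\varepsilon.\tag{19}$$

Adding (14), (17), and (19) proves (13) with $\Gamma=(R+10)\varepsilon+\Gamma_1+\Gamma_2$. The integral of $\Gamma$ is at most $(R+150)\varepsilon$. ∎

Theorems 3.5 and 4.1 together give the announced separation.

**Corollary 4.3.** *Under the assumptions of Theorem 3.5, for instance for $\phi(u)=2u$ and equal weights, $e_k^{\rm sep}/e_k\to\infty$ as $k\to\infty$, uniformly in $T\ge48k$.*

## 5. Conclusion

For bounded stage costs and a bounded spectrum, the $TJ$ first-stage variables of [GR12a] can be replaced by a number that depends only on the relative accuracy and the bound on the spectrum. For equal weights, long horizons, and a fixed bounded nonconstant spectrum, this number is the reciprocal of the accuracy, up to a squared iterated logarithm. For sums of one-period risk measures we found the exact order when the slope of the spectrum is also bounded away from zero, and it is strictly worse.

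The constants in section 4 are large, so its advantage over the combination of CVaRs in Theorem 3.3 is asymptotic. The lower bounds concern uniform approximation of the risk functional. They do not exclude smaller formulations tailored to a particular program, and they are not bounds on the running time of SDDP. Whether the factor $(\log\log k)^2$ can be removed remains open.

## REFERENCES

[Ace02] C. Acerbi, *Spectral measures of risk: A coherent representation of subjective risk aversion*, J. Banking Finance, 26 (2002), pp. 1505–1518.

[BG21] N. Bäuerle and A. Glauner, *Minimizing spectral risk measures applied to Markov decision processes*, Math. Methods Oper. Res., 94 (2021), pp. 35–69.

[BGLM26] P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro, *Dimension-Free Complexity Guarantees for Dual Dynamic Programming*, preprint, arXiv:2606.10203, 2026.

[Che83] W. W. L. Chen, *On irregularities of distribution II*, Quart. J. Math. Oxford, 34 (1983), pp. 257–279.

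[Dav56] H. Davenport, *Note on irregularities of distribution*, Mathematika, 3 (1956), pp. 131–135.

[DHP15] J. Dick, A. Hinrichs, and F. Pillichshammer, *Proof techniques in quasi-Monte Carlo theory*, J. Complexity, 31 (2015), pp. 327–371.

[ER05] A. Eichhorn and W. Römisch, *Polyhedral risk measures in stochastic programming*, SIAM J. Optim., 16 (2005), pp. 69–95.

[FFW21] J. Finocchiaro, R. Frongillo, and B. Waggoner, *Unifying Lower Bounds on Prediction Dimension of Consistent Convex Surrogates*, arXiv:2102.08218, 2021.

[FK21] R. Frongillo and I. A. Kash, *Elicitation complexity of statistical properties*, Biometrika, 108 (2021), pp. 857–879.

[GR12a] V. Guigues and W. Römisch, *Sampling-based decomposition methods for multistage stochastic programs based on extended polyhedral risk measures*, SIAM J. Optim., 22 (2012), pp. 286–312.

[GR12b] V. Guigues and W. Römisch, *SDDP for multistage stochastic linear programs based on spectral risk measures*, Oper. Res. Lett., 40 (2012), pp. 313–318.

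[Hal81] G. Halász, *On Roth's method in the theory of irregularities of point distributions*, in Recent Progress in Analytic Number Theory, Vol. 2, Academic Press, London, 1981, pp. 79–94.

[Lan22] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022), pp. 717–754.

[Lec26] V. Leclère, *SDDP Has Polynomial Iteration Complexity in the Horizon*, preprint, arXiv:2610.12713, 2026.

[Pic15] A. Pichler, *Premiums and reserves, adjusted by distortions*, Scand. Actuar. J., 2015, pp. 332–351.

[Pin85] A. Pinkus, *n-Widths in Approximation Theory*, Springer-Verlag, Berlin, 1985.

[PP91] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program., 52 (1991), pp. 359–375.

[Rot54] K. F. Roth, *On irregularities of distribution*, Mathematika, 1 (1954), pp. 73–79.

[RU02] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking Finance, 26 (2002), pp. 1443–1471.

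[ZS22] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), pp. 935–985.
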